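\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tD}{\tilde{\Delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Sparse Gaussian graphical model estimation without condition numbers: A smoothed analysis of dual methods\\ via random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit linear rates known for first order methods in $\ell_1$ regularized inverse covariance estimation deteriorate with the condition number $\kappa$ of the solution. Yet the dual method G-AMA has been observed not to slow down as $\kappa$ grows. We prove that, outside an exceptional set of eigenvectors, its iteration count has a bound that is uniform over all spectra and all penalties. First, take any positive semidefinite $p\times p$ matrix and any penalty, and conjugate the matrix by a random rotation with noise level $\sigma$, which changes no eigenvalue. With probability $1-\delta$, G-AMA reaches duality gap $\epsilon$ in $\mathrm{poly}(p,1/\sigma,1/\delta)\log(p/\epsilon)$ iterations. A bound of the same form holds for glasso with exact row updates. The polynomial has large degree, but involves neither the eigenvalues nor the penalty. Second, the result holds for unperturbed Gaussian samples of any size, with polynomial dependence on the sample size and on the largest diagonal entries of the population covariance and its inverse. Third, if the off-diagonal penalties are also randomized by a relative amount $\nu$, G-AMA finds the exact graph of the resulting problem in a number of iterations that is polynomial in the same parameters and $\log(1/\nu)$. Fourth, primal methods behave differently on the same inputs. From the usual diagonal starting point, G-ISTA with bounded steps, the inner loop of QUIC, and primal block coordinate descent all need a number of steps that grows as a power of $\kappa$.
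\end{abstract}

\section{Introduction}

This paper concerns the cost of estimating a sparse Gaussian graphical model from ill-conditioned data. Given a $p\times p$ sample covariance matrix $S\succeq0$ and a penalty $\lambda>0$, the regularized maximum likelihood estimate $X_*$ of the inverse covariance solves
\begin{equation}\label{primal}
\underset{X\succ0}{\mbox{minimize}}\quad F(X)=-\log\det X+\la S,X\ra+\lambda\|X\|_1,
\end{equation}
where $\|X\|_1=\sum_{i,j}|X_{ij}|$. Its inverse $Y_*=X_*^{-1}$ solves the dual problem
\begin{equation}\label{dual}
\underset{Y\succ0}{\mbox{minimize}}\quad f(Y)=-\log\det Y\qquad\mbox{subject to}\quad\|Y-S\|_\infty\le\lambda .
\end{equation}
Let $\kappa$ be the common condition number of $X_*$ and $Y_*$. When there are fewer samples than variables, $\kappa$ tends to infinity as $\lambda$ decreases.

At the optimum, the Hessians of the smooth parts of both problems have condition number $\kappa^2$. The usual theory therefore predicts that gradient methods are equally slow on the two. The experiments of Dalal and Rajaratnam \cite{gama} show otherwise. Their algorithm G-AMA is a projected gradient method for (\ref{dual}). On their temperature data, as $\lambda$ is lowered and $\kappa$ rises from $590$ to $7201$, its time to reach a duality gap of $10^{-10}$ falls from $639$ to $346$ seconds. Over the same range the primal method G-ISTA stops converging within its iteration budget, and QUIC becomes more than thirty times slower \cite[Table 3]{gama}. The convergence theorem in \cite{gama} does not account for this, since its contraction factor is at best $1-\kappa^{-2}$.

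We prove that there is a real asymmetry between the two problems. The dual objective grows away from its minimizer as if the Hessian were well-conditioned. More precisely, with probability $1-\delta$ over a small random rotation of the eigenvectors of $S$,
\begin{equation}\label{introgrowth}
f(Y)-f(Y_*)\ \ge\ \frac{1}{\Gamma}\,\|X_*\|_2^2\,\|Y-Y_*\|_F^2
\end{equation}
for every dual feasible $Y$ with the optimal diagonal. Here $\|X_*\|_2^2$ is the \emph{largest} eigenvalue of the Hessian, and $\Gamma$ is a polynomial in $p$, $1/\delta$ and the inverse size of the rotation. The rotation preserves the rank and all eigenvalues of $S$, and these do not enter $\Gamma$. Nor does $\lambda$. No sparsity, incoherence or strict complementarity is assumed. Inequality (\ref{introgrowth}) yields linear rates without condition numbers for G-AMA and glasso, and we show that the corresponding statement is false for the standard primal methods.

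As is common in smoothed analysis, the degree of $\Gamma$ is large, and the bound improves on $\kappa^2$ only when $\kappa$ is very large. It identifies what the iteration count can depend on and does not predict running times. All statements are in exact arithmetic.

The rest of this section reviews prior work. Section 2 describes the algorithms and the random model. Section 3 contains the convergence analysis and the lower bounds for primal methods. Section 4 treats other penalties and exact recovery of the estimated graph. Section 5 shows by examples that the randomness is needed. Proofs are collected in the appendix.

\subsection{Prior Work}

\subsection*{Block Coordinate Descent Methods}
Cyclic optimization of (\ref{dual}) over one row and column at a time was introduced in \cite{banerjee} and is the basis of glasso \cite{fht}. The general theory of coordinate descent \cite{luotseng} has been invoked for its linear convergence \cite{dasp}, without an explicit rate. The primal counterparts p-glasso and dp-glasso are due to Mazumder and Hastie \cite{mh}.

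\subsection*{Gradient and Newton Methods}
The smooth first order methods of \cite{dasp,lu} have complexity polynomial in $1/\epsilon$. Projected gradient steps on the dual appear in \cite{duchi}. Explicit linear rates were proved for G-ISTA in \cite{gista} and for G-AMA in \cite{gama}, and both depend on the ratio of eigenvalue bounds for the iterates. Interior point and proximal Newton methods have outer iteration counts that do not involve $\kappa$ \cite{vbw,tkc}. However, each of their iterations solves a linear system or a lasso problem in order $p^2$ unknowns. QUIC \cite{quic} solves this subproblem by coordinate descent. Our interest is in methods such as G-AMA, whose step is a single $p\times p$ inversion.

\subsection*{Generic and Smoothed Analysis}
It is standard that quadratic growth implies linear convergence \cite{dl18}. It is also known that a convex problem has quadratic growth after almost every linear tilt for which it is solvable, because the value function is twice differentiable almost everywhere; see \cite{dl11}. Our argument starts from a quantitative form of that idea. Smoothed analysis is due to Spielman and Teng \cite{st04}, and has been applied to condition numbers of linear programs \cite{dst} and to low rank semidefinite programming \cite{bbjn}. Those works add noise to the input. Adding noise to $S$ would change its small eigenvalues, which are the source of the difficulty studied here. A rotation keeps them, and it is not a linear tilt of $f$. We are not aware of an earlier polynomial bound on the linear rate of a first order method for (\ref{dual}) that is uniform in the spectrum of $S$.

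\section{Dual algorithms and the random rotation model}

\subsection{Methodology and problem formulation}

Throughout, $p\ge2$. We write $\|\cdot\|_2$ for the operator norm, $e_i$ for the standard basis vectors, and $[A,B]=AB-BA$. Since $X_*$ has a positive diagonal, $(Y_*)_{ii}=S_{ii}+\lambda$. Both algorithms below keep this diagonal. We therefore write $Y=S+W$ with $W$ in the box
\[
\cB=\{W=W^T:\ W_{ii}=\lambda,\ |W_{ij}|\le\lambda\},
\]
and call $Y$ \emph{feasible} if $Y\succ0$ and $Y-S\in\cB$. The starting point is $Y_0=S+\lambda I$. We put $W_*=Y_*-S$ and
\[
\cE(Y)=f(Y)-f(Y_*).
\]
The duality gap at $Y$ is $F(Y^{-1})-\log\det Y-p$.

Let ${\cal C}$ denote entrywise clipping onto $\cB$. With $X_k=Y_k^{-1}$, an iteration of G-AMA is
\begin{equation}\label{gama}
Y_{k+1}=S+{\cal C}(Y_k-S+\tau_kX_k),\qquad Z_{k+1}=X_k-(Y_{k+1}-Y_k)/\tau_k .
\end{equation}
The matrix $Z_{k+1}$ is the sparse estimate of $X_*$. It is zero wherever no clipping occurs. A step $\tau_k$ is accepted if $Y_{k+1}\succ0$ and
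\begin{equation}\label{descent}
f(Y_{k+1})\le f(Y_k)-\la X_k,Y_{k+1}-Y_k\ra+\frac{1}{2\tau_k}\|Y_{k+1}-Y_k\|_F^2 .
\end{equation}
Our results hold for either of the following step size rules.
\begin{enumerate}
\item The rule used in \cite{gama}. For a fixed $c\in(0,1)$, take the largest accepted step of the form $c^j\tau_{k,0}$, $j\ge0$. Here $\tau_{0,0}=1$, and afterwards $\tau_{k,0}$ is the Barzilai--Borwein step
\[
\tau_{k,0}=\frac{\|Y_k-Y_{k-1}\|_F^2}{\la Y_k-Y_{k-1},X_{k-1}-X_k\ra}.
\]
Only accepted steps are counted as iterations.
\item The explicit step $\tau_k=1/(2\|X_k\|_F^2)$, which is always accepted. For this rule we set $c=1$, and each iteration costs one inversion.
\end{enumerate}
If $Y_{k+1}=Y_k$, then $Y_k=Y_*$ and $Z_{k+1}=X_*$, and we regard the sequences as constant from then on. Constants in ${\cal O}(\cdot)$ depend only on $c$.

A \emph{sweep} of glasso minimizes $f$ exactly over row and column $j$, subject to feasibility, for $j=1,\dots,p$ in turn.

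For use in Section 4, the lemmas are proved in the following slightly more general setting.

\begin{assumption}\label{ass}
The box is $\cB=\{W=W^T: l_{ij}\le W_{ij}\le u_{ij}\}$, where the symmetric bounds do not depend on $S$, lie in $[-\lambda,\lambda]$, and satisfy $l_{ii}=u_{ii}$. For a fixed $R\ge1$, the starting point is feasible and satisfies $Y_0\succeq(\lambda/R)I$. We write $K=2p^2R$.
\end{assumption}

For Problem (\ref{dual}) the assumption always holds with $R=1$.

\subsection{Random rotations}

For $i<j$, let $A_{ij}=e_ie_j^T-e_je_i^T$. Then $U_\theta=\exp(\theta A_{ij})$ is a rotation by the angle $\theta$ in the $(i,j)$ coordinate plane. When the pair is understood, we write $S_\theta=U_\theta SU_\theta^T$.

\begin{definition}
A random matrix $S\succeq0$ is \emph{$\rho$-smooth} if, for all $i<j$ and all $\theta$, the total variation distance between the laws of $S_\theta$ and $S$ is at most $\rho|\theta|$.
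\end{definition}

The definition places no restriction on the eigenvalues. In the next lemma, $N$ denotes a matrix of independent standard normal variables.

\begin{lemma}\label{models}
Let $S_0\succeq0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $Q$ is a uniformly distributed orthogonal matrix, then $QS_0Q^T$ is $0$-smooth.
\item[(b)] If $Q$ is the orthogonal polar factor of $I+\sigma N$, then $\|Q-I\|_2\le2\sigma\|N\|_2$ and $QS_0Q^T$ is $(1/\sigma)$-smooth.
\item[(c)] Let $x_1,\dots,x_n$ be independent ${\cal N}_p(0,\Sigma)$ vectors with $\Sigma\succ0$, and put $v=\max_i\Sigma_{ii}\cdot\max_j(\Sigma^{-1})_{jj}$. Their sample covariance is $\sqrt{nv}$-smooth.
\item[(d)] Replace $x_k$ in (c) by $x_k+Vz_k$, where $V=V_0+\sigma N$ is an independent matrix of loadings and the factor scores $z_k$ are arbitrary fixed vectors. The sample covariance is $(\sqrt{nv}+\|V_0\|_F/\sigma)$-smooth, however large the $z_k$ are.
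\end{enumerate}
\end{lemma}

\section{Convergence analysis and rate of convergence}

Let $Y$ be feasible, and write
\[
\Delta=Y-Y_*,\quad \tD=X_*^{1/2}\Delta X_*^{1/2},\quad \ell(\Delta)=-\la X_*,\Delta\ra,\quad G(Y)=\la Y^{-1},Y_*-Y\ra .
\]
We bound three successively stronger norms of $\Delta$ in terms of $\cE(Y)$, namely
\[
\|X_*^{1/2}\Delta X_*^{1/2}\|_F,\qquad \|X_*\Delta\|_F,\qquad \|X_*\|_2\|\Delta\|_F .
\]
The first bound comes from the Hessian. The second comes from rotating $S$. The third uses the fact that $\cB$ is a product of intervals. Assumption \ref{ass} is in force through Lemma \ref{algs}, and all proofs are in the appendix.

Because $\cB$ is a box, the optimality conditions hold entry by entry:
\begin{equation}\label{opt}
(X_*)_{ij}(W-W_*)_{ij}\le0\qquad\mbox{for all } W\in\cB\mbox{ and all } i,j.
\end{equation}
We begin with elementary estimates. The bound on $\|X_*\|_2$ is essentially that of \cite{banerjee}.

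\begin{lemma}\label{basic}
Let $s$ be the smallest eigenvalue of $S$, and let $Y$ be feasible.
\begin{enumerate}
\item[(a)] $2p\lambda\|X_*\|_2\le K$, and hence $\|X_*\|_2\|\Delta\|_F\le K$. Also $\cE(Y_0)\le K$ and $1\le(s+p\lambda)\|X_*\|_2\le2K$.
\item[(b)] $0\le\ell(\Delta)\le\cE(Y)\le G(Y)$ and $\|Y^{-1}\|_2\le(G(Y)+2)\|X_*\|_2$.
\item[(c)] If $\cE(Y)\le1/20$, then $\|\tD\|_2\le1/2$. If $\|\tD\|_2\le1/2$, then $Y^{-1}\preceq2X_*$ and
\[
\tfrac13\|\tD\|_F^2\le\cE(Y)-\ell(\Delta)\le\|\tD\|_F^2,\qquad
\|Y^{-1}-X_*\|_F\le2\|X_*\|_2\|\tD\|_F .
\]
\end{enumerate}
\end{lemma}

Next we study the optimal value as $S$ rotates. To avoid the boundary of the cone, put $\beta=K/(p\lambda)$ and extend the logarithm linearly below $1/\beta$:
\[
h(y)=\begin{cases}\log y,& y\ge1/\beta,\\ \beta y-1-\log\beta,& y<1/\beta,\end{cases}
\qquad H(Y)=\tr h(Y),\qquad \Phi(S)=\max_{W\in\cB}H(S+W).
\]
With $C_K=10K^2/p$, define for each coordinate plane
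\begin{equation}\label{Mdef}
M_{ij}(S)=C_K+\sup_{t>0}\frac{\Phi(S_t)+\Phi(S_{-t})-2\Phi(S)}{t^2}.
\end{equation}
Rotating $S$ is equivalent to rotating $W$ in the opposite direction, and $W$ is small however large $S$ may be. This gives a lower bound on the second derivative of $\theta\mapsto\Phi(S_\theta)$ that does not involve $S$. Since the function is periodic, its second derivative can be large only on a small set.

\begin{lemma}\label{tail}
For every symmetric $S$ and every $W\in\cB$, the function $g_W(\theta)=H(S_\theta+W)$ has a $C_K$-Lipschitz derivative, and $M_{ij}(S)\ge0$. If $S$ is $\rho$-smooth, then for all $T>0$,
\[
\Prob\{M_{ij}(S)>T\}\le\frac{400K^2(1+\rho)}{pT}.
\]
\end{lemma}

When $M_{ij}(S)$ is moderate, every nearly optimal $W$ must respond to the rotation in nearly the same way as $W_*$. The response is an entry of a commutator, and this gives the second norm.

\begin{lemma}\label{onesided}
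Let $L=15K^2+2\sum_{i<j}M_{ij}(S)$ be finite. Every feasible $Y$ with $\|\tD\|_2\le1/2$ satisfies
\[
\|X_*\Delta\|_F^2\le L\,\cE(Y).
\]
\end{lemma}

This still says little about directions $\Delta$ that lie within the leading eigenspaces of $Y_*$. However, one row and column of a feasible direction form a feasible direction by themselves. Applying Lemma \ref{onesided} a second time, to these directions, gives the third norm.

\begin{lemma}\label{rows}
Let $L$ be finite, and let $\Pi$ be the orthogonal projector onto the eigenspace of the smallest eigenvalue of $S$. Every feasible $Y$ satisfies
\[
\Big(\min_i\Pi_{ii}\Big)\,\|X_*\|_2^2\,\|\Delta\|_F^2\le80K^2L^3\min\{\cE(Y),1\}.
\]
\end{lemma}

\begin{lemma}\label{deloc}
Let $S$ be $\rho$-smooth, let $\delta\in(0,1)$, and put $\eta=\delta/(20p^2(1+\rho))$. For either choice $P=\Pi$ or $P=S$, the inequality $\min_iP_{ii}\ge\eta^2\max_jP_{jj}$ holds with probability at least $1-\delta/3$.
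\end{lemma}

These lemmas combine to give the growth inequality. For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{Gamma}
\Gamma=C_0\,p^{24}R^8\Big(\frac{1+\rho}{\delta}\Big)^5\log^3\frac{p}{\delta}.
\end{equation}

\begin{theorem}\label{growth}
Fix the box $\cB$ and the number $R$. Let $S$ be $\rho$-smooth and let $\delta\in(0,1)$. With probability at least $1-\delta$ the following holds. If a starting point as in Assumption \ref{ass} exists, then
\begin{equation}\label{QG}
\|X_*\|_2^2\,\|Y-Y_*\|_F^2\le\Gamma\min\{\cE(Y),1\}\qquad\mbox{for every feasible } Y.
\end{equation}
\end{theorem}

The passage from growth to convergence is deterministic. It needs some care because the early iterates of G-AMA may come close to the boundary of the cone.

\begin{lemma}\label{algs}
Suppose that (\ref{QG}) holds with some $\Gamma\ge K^3$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
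\item[(a)] For G-AMA there is $k_0={\cal O}(pK^3)$ such that every iteration $k\ge k_0$ satisfies $\cE(Y_k)\le1/20$, $\tau_k\ge c/(8p\|X_*\|_2^2)$ and
\begin{equation}\label{contract}
\|Y_{k+1}-Y_*\|_F^2\le\Big(1+\frac{c}{4p\Gamma}\Big)^{-1}\|Y_k-Y_*\|_F^2 .
\end{equation}
After ${\cal O}(p\Gamma\log(K/\epsilon))$ iterations, $\cE(Y_k)\le\epsilon$ and $\|Y_k-Y_*\|_F\le\epsilon\lambda$.
\item[(b)] Glasso reaches $\cE\le\epsilon$ after ${\cal O}(p^2\Gamma\log(K/\epsilon))$ sweeps.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Consider Problem (\ref{dual}) with any fixed $\lambda>0$ and any $\rho$-smooth $S$. Let $\delta\in(0,1)$, and let $\Gamma$ be given by (\ref{Gamma}) with $R=1$. With probability at least $1-\delta$, the following hold for all $\epsilon\in(0,1)$ when the algorithms start from $S+\lambda I$.
\begin{enumerate}
\item[(a)] G-AMA satisfies (\ref{contract}) after ${\cal O}(p^7)$ iterations. After ${\cal O}(p\Gamma\log(p/\epsilon))$ iterations its duality gap is at most $\epsilon$ and $\|Y_k-Y_*\|_F\le\epsilon\lambda$.
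\item[(b)] Glasso with exact row updates has duality gap at most $\epsilon$ after ${\cal O}(p^2\Gamma\log(p/\epsilon))$ sweeps.
\end{enumerate}
\end{theorem}

By Lemma \ref{models}(a), for every spectrum these bounds hold with $\rho=0$ for all but a fraction $\delta$ of the eigenbases. By Lemma \ref{models}(b), they hold with $\rho=1/\sigma$ for most eigenbases near any given one. The eigenvalues and the penalty do not enter even logarithmically.

\subsection{Connections to G-ISTA, QUIC and primal block coordinate descent}

The same inputs are hard for primal methods. Let $y=\min_iS_{ii}+\lambda$, and put
\[
\kappa_d=y\,\|X_*\|_2,\qquad B=2+2p\log\kappa .
\]
Since $\|Y_*\|_2\le p\max_i(S_{ii}+\lambda)$, we have $\kappa_d\ge\kappa/p$ for every correlation matrix. For $\rho$-smooth $S$, Lemma \ref{deloc} gives $\kappa_d\ge\eta^2\kappa/p$ with probability at least $1-\delta/3$. If $S$ is singular, then $\kappa\ge\tr S/(p^2\lambda)$ by Lemma \ref{basic}(a).

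\begin{theorem}\label{lower}
Let $S\succeq0$ and $\lambda>0$ satisfy $\kappa_d\ge4$. Starting from the diagonal matrix $X_0=(\diag(S)+\lambda I)^{-1}$, the following methods need at least the stated number of steps to reach $F(X)\le F(X_*)+1/10$.
\begin{enumerate}
\item[(a)] G-ISTA, with steps that satisfy its sufficient descent condition and do not exceed $2/y^2$, needs $\kappa_d^2/(32B)$ iterations.
\item[(b)] QUIC needs $\kappa_d/(24\sqrt p\,B^2)$ inner coordinate updates in total, for any choice of coordinates and any inner stopping rule.
\item[(c)] Any method that changes one row and column of $X$ at a time and never increases $F$ needs $\sqrt{\kappa_d}/(8B)$ updates. This includes p-glasso and dp-glasso.
\end{enumerate}
\end{theorem}

The curvature of $-\log\det$ at $X_*$ in the direction $e_ie_i^T$ is at least $y^2$. So the restriction in (a) allows every constant step for which the G-ISTA map is nonexpansive near $X_*$. We make no claim about G-ISTA with occasional longer steps.

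\subsection{Connections to graph rigidity}

The following interpretation is not used in the proofs. If $S=VV^T$ is singular and $\lambda$ is small, the flat directions of $f$ are close to the matrices $VD^T+DV^T$. Those that vanish on the support of $X_*$ are infinitesimal motions of the estimated graph, viewed as a framework on the rows of $V$. The matrix $\lambda X_*$ is close to an equilibrium stress of maximal rank. Connelly \cite{connelly} proved that a generic framework with such a stress is globally rigid, and Theorem \ref{growth} can be read as a quantitative relative of his theorem. The link between rigidity and Gaussian graphical models was developed in \cite{gs,bdgnst} for the existence of the maximum likelihood estimate.

\subsection{Choice of penalty parameter}

The exceptional event in Theorem \ref{main} depends on $\lambda$. In the models of Lemma \ref{models}(a) and (b) the spectrum is fixed, so $\lambda$ may be any function of it, such as the value $0.1\|S\|_2$ used in \cite{gama}. A fixed grid of $J$ penalties is covered simultaneously by replacing $\delta$ with $\delta/J$.

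\section{Generalized G-AMA}

\subsection{Methodology}

As observed in \cite{gama}, the iteration (\ref{gama}) applies unchanged to other boxes. We consider three cases in which the bounds on $Y-S$ do not depend on $S$. Bounds on $Y$ itself that stay fixed as $S$ varies are not covered.

\subsection*{Weighted penalties}
The penalty $\sum_{i,j}\lambda_{ij}|X_{ij}|$, with $\lambda_{ij}\ge0$ and $\lambda_{ii}>0$, corresponds to $W_{ii}=\lambda_{ii}$ and $|W_{ij}|\le\lambda_{ij}$. Assumption \ref{ass} holds with $\lambda=\max_{i,j}\lambda_{ij}$, $R=\lambda/\min_i\lambda_{ii}$ and $Y_0=S+\diag(\lambda_{11},\dots,\lambda_{pp})$.

\subsection*{Unpenalized diagonal}
Here $W_{ii}=0$ and $|W_{ij}|\le\lambda$. For $S\ne0$, put $t=\min\{1,\lambda/\max_iS_{ii}\}$ and $Y_0=(1-t)S+t\diag(S)$. Consider the event of Lemma \ref{deloc} with $P=S$. If $t=1$, then $Y_0$ is already optimal. Otherwise $Y_0\succeq\lambda\eta^2I$. So Assumption \ref{ass} may be used with $R=\eta^{-2}$, at the cost of a further failure probability $\delta/3$.

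\subsection*{Randomized penalties}
For $0<\nu\le1/2$, take the weighted penalty with
\begin{equation}\label{jitter}
\lambda_{ii}=\lambda,\qquad\lambda_{ij}=\lambda_{ji}\ \mbox{ uniform on } [(1-\nu)\lambda,\lambda]\quad(i<j),
\end{equation}
where the weights are independent of each other and of $S$. Given the weights, Assumption \ref{ass} holds with $R=1$ and $Y_0=S+\lambda I$.

\subsection{Convergence Analysis}

Theorem \ref{growth} and Lemma \ref{algs} immediately give the following.

\begin{theorem}\label{general}
Fix a box and a number $R$ as in Assumption \ref{ass}, and let $S$ be $\rho$-smooth. With probability at least $1-\delta$, from every feasible $Y_0\succeq(\lambda/R)I$ and for every $\epsilon\in(0,1)$, G-AMA reaches $\cE\le\epsilon$ in ${\cal O}(p\Gamma\log(pR/\epsilon))$ iterations, and glasso does so in ${\cal O}(p^2\Gamma\log(pR/\epsilon))$ exact sweeps.
\end{theorem}

In model selection the object of interest is the support of $X_*$. Bounds on the time to identify a support usually depend on the smallest nonzero entry and the smallest slack, which are unknown. Randomized penalties remove this dependence. The argument combines Theorem \ref{growth} with an isolation argument in the spirit of \cite{st03,bv}.

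\begin{theorem}\label{exact}
Let $S$ be $\rho$-smooth, let $\lambda>0$, and let $X_*$ be the estimate for the penalties (\ref{jitter}). Let $\Gamma$ be given by (\ref{Gamma}) with $R=1$. With probability at least $1-2\delta$, after ${\cal O}(p\Gamma\log(\Gamma/\nu))$ iterations from $S+\lambda I$, every G-AMA iterate $Z_k$ has exactly the same zeros and signs as $X_*$.
\end{theorem}

The graph in this theorem is that of the randomized problem. The randomization may be exponentially small in $p$. With the explicit step size, the graph is then obtained in a number of arithmetic operations that is polynomial in $p$, $\rho$ and $1/\delta$, and independent of the eigenvalues of $S$ and of $\lambda$.

\section{Examples}

\subsection{Exceptional eigenvectors}
Some hypothesis on the eigenvectors is necessary. Let $p=4$ and $0<\lambda<1$, and let $S$ be block diagonal with two $2\times2$ blocks of ones. By (\ref{opt}), $Y_*$ is block diagonal with both blocks equal to
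\[
T=\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.
\]
The eigenvalues of $T$ are $2$ and $2\lambda$, so $\kappa=1/\lambda$. The constraints on the off-diagonal block $D$ are inactive. Near $Y_*$, G-AMA with constant step $\tau$ acts on this block to first order as $D\mapsto D-\tau T^{-1}DT^{-1}$. This map has eigenvalues $1-\tau/4$ and $1-\tau/(4\lambda^2)$. Hence no constant step has a local contraction factor below $(\kappa^2-1)/(\kappa^2+1)$. By Theorem \ref{main}, a small random rotation of this matrix removes the dependence on $\kappa$.

\subsection{Dependence on the amount of randomness}
The constant in (\ref{QG}) must grow at least linearly in $\rho/\delta$. Let $p=2$, $\rho\ge10$, $\delta\le1/3$ and $\lambda=\delta/(2\rho)$. Take $S=vv^T$ with $v=(\cos\theta,\sin\theta)^T$ and $\theta$ uniform on $[0,1/\rho]$. This matrix is $\rho$-smooth.

With probability $2\delta$ we have $\delta/\rho\le\theta\le3\delta/\rho$. The optimum then has $W_{12}=-\lambda$ and determinant $\lambda(1+\sin2\theta)$. The feasible matrix $Y$ with $W_{12}=\lambda$ has determinant $\lambda(1-\sin2\theta)$, so $\cE(Y)\le5\theta$. Also $\|\Delta\|_F^2=8\lambda^2$ and $\|X_*\|_2\ge1/(2\lambda)$. Thus (\ref{QG}) requires $\Gamma\ge2\rho/(15\delta)$.

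\section{Conclusion}

The primal and dual forms of sparse inverse covariance estimation have equally ill-conditioned Hessians, but they are not equally hard for simple iterative methods. Under mild randomness in the eigenvectors, the dual constraints block the flat directions with high probability. G-AMA and glasso then converge linearly at a rate that does not involve the spectrum or the penalty, while the primal methods of Theorem \ref{lower} pay a power of the condition number. We have not optimized the exponents in (\ref{Gamma}). Finding their true values, and obtaining a polynomial bound for all penalties simultaneously, remain open.

\appendix

\section{Proofs from Section 2}

\subsection{Proof of Lemma \ref{models}}
Part (a) is the invariance of Haar measure. For the other parts we use Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$, and the fact that applying a function does not increase $d_{TV}$. The matrix $D=U_\theta-I$ is supported on one $2\times2$ principal block, with $\|D\|_2\le|\theta|$ and $\tr D\le0$.

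(b) The singular values of $I+\sigma N$ are within $\sigma\|N\|_2$ of $1$, which gives the bound on $\|Q-I\|_2$. The matrix $U_\theta Q$ is the polar factor of $U_\theta(I+\sigma N)$, which has the law of $U_\theta+\sigma N$. The distance between this law and that of $I+\sigma N$ is at most $\|D\|_F/(2\sigma)\le|\theta|/\sigma$.

(c) The matrix $S_\theta$ is the sample covariance of the vectors $U_\theta x_k$. For one observation the divergence is
\[
\tfrac12\big(\tr(\Sigma^{-1}U_\theta\Sigma U_\theta^T)-p\big)=\tr D+\tfrac12\tr(\Sigma^{-1}D\Sigma D^T)\le2v\theta^2 .
\]
For $n$ observations the total variation distance is therefore at most $\sqrt{nv}\,|\theta|$.

(d) Rotate $V$ and the $x_k$ together. The laws of $U_\theta V$ and $V$ are at distance at most $\|DV_0\|_F/(2\sigma)$, and distances are subadditive over independent components. \qed

\subsection{From circles to probabilities}
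Smoothness is used only through the following lemma.

\begin{lemma}\label{circle}
Fix $i<j$. Let ${\cal A}$ be a Borel set such that, for every $S\succeq0$, the set $\{\theta\in[0,2\pi):S_\theta\in{\cal A}\}$ has Lebesgue measure at most $m$. If $S$ is $\rho$-smooth, then $\Prob\{S\in{\cal A}\}\le(1+\rho)m$.
\end{lemma}

\begin{proof}
Let $\chi(\theta)$ be the indicator of $S_\theta\in{\cal A}$, and put
\[
\Psi(S)=\int_0^{2\pi}\Big(1-\frac{\theta}{2\pi}\Big)\chi(\theta)\,d\theta\in[0,m].
\]
The function $t\mapsto\Psi(S_t)$ is absolutely continuous, with derivative $-\chi(t)+\frac1{2\pi}\int_0^{2\pi}\chi$. So for $t>0$,
\[
\int_0^t\chi(\theta)\,d\theta\le\Psi(S)-\Psi(S_t)+\frac{tm}{2\pi}.
\]
The expectation of the left side is at least $t(\Prob\{S\in{\cal A}\}-\rho t)$. That of the right side is at most $m\rho t+tm/(2\pi)$. Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proofs from Section 3}

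Let $\psi(x)=x-\log(1+x)\ge0$. For $Y,Y'\succ0$ we have the identity
\begin{equation}\label{breg}
f(Y')=f(Y)-\la Y^{-1},Y'-Y\ra+\tr\psi\big(Y^{-1/2}(Y'-Y)Y^{-1/2}\big).
\end{equation}
For $|x|\le1/2$ we have $x^2/3\le\psi(x)\le x^2$. Moreover $\psi(x)>0.19$ for $x\le-1/2$, $\psi(x)>0.09$ for $x\ge1/2$, and $\psi(x)>0.3$ for $x\ge1$.

\subsection{Proof of Lemma \ref{basic}}
(a) By (\ref{opt}), $(\lambda/R)\tr X_*\le\la X_*,Y_0\ra\le\la X_*,Y_*\ra=p$, which gives the first bound. Every $W\in\cB$ has $\|W\|_F\le p\lambda$, so $\|\Delta\|_F\le2p\lambda$. In particular $Y_*\preceq Y_0+2p\lambda I\preceq(1+2pR)Y_0$, and so $\cE(Y_0)\le p\log(1+2pR)\le K$. Weyl's inequality gives $|s-1/\|X_*\|_2|\le p\lambda$, whence $1\le(s+p\lambda)\|X_*\|_2\le1+K\le2K$.

(b) By (\ref{opt}) we have $\ell(\Delta)\ge0$, and by (\ref{breg}) we have $\cE(Y)=\ell(\Delta)+\tr\psi(\tD)$. Convexity gives $\cE(Y)\le G(Y)$. Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $I+\tD$. Then $G(Y)=\sum_i(1/\mu_i-1)$ and $\sum_i(\mu_i-1)=-\ell(\Delta)\le0$. Therefore
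\[
G(Y)\ge\sum_i(\mu_i+1/\mu_i-2)\ge\max_i1/\mu_i-2,
\]
which says that $Y^{-1}\preceq(G(Y)+2)X_*$.

(c) This follows from the bounds on $\psi$ and from $Y^{-1}=X_*^{1/2}(I+\tD)^{-1}X_*^{1/2}$. \qed

Parts (b) and (c) use only that $Y_*$ minimizes $f$ over a convex set containing $Y$. We will also apply them to the row subproblems of glasso.

\subsection{Proof of Lemma \ref{tail}}
The function $H$ is concave and differentiable with $\nabla H(Y)=h'(Y)$. The scalar function $h'$ takes values in $(0,\beta]$ and is $\beta^2$-Lipschitz. If $Y$ and $Y'$ have eigenpairs $(y_a,u_a)$ and $(y'_b,u'_b)$, then
\[
\|h'(Y)-h'(Y')\|_F^2=\sum_{a,b}\big(h'(y_a)-h'(y_b')\big)^2\la u_a,u_b'\ra^2\le\beta^4\|Y-Y'\|_F^2 .
\]
Also $\|\nabla H\|_F\le\sqrt p\,\beta$.

Write $A=A_{ij}$ and $W(\theta)=U_\theta^TWU_\theta$. By orthogonal invariance, $g_W(\theta)=H(S+W(\theta))$. We have $W'(\theta)=[W(\theta),A]$ and $W''(\theta)=[W'(\theta),A]$. Since $U_\theta$ commutes with $A$, and $WA$ has at most two nonzero columns, $\|W(\theta)A\|_F=\|WA\|_F\le\sqrt{2p}\,\lambda$. Hence $\|W'\|_F\le2\sqrt{2p}\,\lambda$ and $\|W''\|_F\le4\sqrt{2p}\,\lambda$. It follows that
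\begin{equation}\label{gprime}
g_W'(\theta)=\big\la\nabla H(S+W(\theta)),[W(\theta),A]\big\ra
\end{equation}
is Lipschitz with constant
\[
8p\lambda^2\beta^2+4\sqrt2\,p\lambda\beta=8K^2/p+4\sqrt2K\le C_K,
\]
where we used $K\ge4p$.

Consequently $\varphi(\theta)=\Phi(S_\theta)+C_K\theta^2/2$ is a maximum of convex functions, and so it is convex. Its second derivative is a nonnegative measure $\mu$. Since $\Phi(S_\theta)$ is $2\pi$-periodic, $\mu$ is periodic with mass $2\pi C_K$ per period. By (\ref{Mdef}),
\[
0\le M_{ij}(S_\theta)=\sup_{t>0}\frac{\varphi(\theta+t)+\varphi(\theta-t)-2\varphi(\theta)}{t^2}\le\sup_{t>0}\frac{\mu((\theta-t,\theta+t))}{t}.
\]
For $t>\pi$ the last ratio is at most $4C_K$. So if $T\ge4C_K$, every $\theta$ with $M_{ij}(S_\theta)>T$ is the center of an arc $J$ of the circle whose length is less than $2\mu(J)/T$. The Vitali covering lemma, used as in the Hardy--Littlewood maximal inequality, gives
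\[
\big|\{\theta\in[0,2\pi):M_{ij}(S_\theta)>T\}\big|\le3\cdot\frac2T\cdot2\pi C_K\le\frac{400K^2}{pT}.
\]
For $T<4C_K$ this bound exceeds $2\pi$ and is trivial. The function $M_{ij}$ is lower semicontinuous, so Lemma \ref{circle} applies and completes the proof. \qed

\subsection{Proof of Lemma \ref{onesided}}
Let $X=Y^{-1}$ and $W=Y-S$. By Lemma \ref{basic}, $\|X_*\|_2\le\beta/2$ and $\|X\|_2\le\beta$. Thus $H$ and $\log\det$ have the same values and gradients at $Y$ and at $Y_*$. By (\ref{opt}) and concavity, $W_*$ maximizes $H(S+\cdot)$ over $\cB$. So $g_{W_*}(0)=\Phi(S)$ and $g_W(0)=\Phi(S)-\cE(Y)$.

Fix $i<j$. For every real $t$, Lemma \ref{tail} gives
\begin{align*}
\Phi(S_t)&\ge g_W(t)\ge\Phi(S)-\cE(Y)+t\,g_W'(0)-C_Kt^2/2,\\
\Phi(S_{-t})&\ge g_{W_*}(-t)\ge\Phi(S)-t\,g_{W_*}'(0)-C_Kt^2/2 .
\end{align*}
Adding these and using (\ref{Mdef}), we get $t\,(g_W'(0)-g_{W_*}'(0))\le\cE(Y)+M_{ij}t^2$ for all $t$. Hence
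\[
\big(g_W'(0)-g_{W_*}'(0)\big)^2\le4M_{ij}\,\cE(Y).
\]
By (\ref{gprime}), $g_W'(0)=\tr([X,W]A_{ij})=-2[X,W]_{ij}$, and similarly for $W_*$. These commutators are antisymmetric. Summing over pairs, with $M=\sum_{i<j}M_{ij}$, gives
\[
\big\|[X,W]-[X_*,W_*]\big\|_F^2\le2M\cE(Y).
\]
Now $[X,W]-[X_*,W_*]=[X_*,\Delta]+[X-X_*,W]$. By Lemma \ref{basic},
\[
\|[X-X_*,W]\|_F\le2p\lambda\cdot2\|X_*\|_2\|\tD\|_F\le2K\|\tD\|_F .
\]
Therefore $\|[X_*,\Delta]\|_F^2\le4M\cE(Y)+8K^2\|\tD\|_F^2$. Expanding the commutator gives the identity
\[
\|X_*\Delta\|_F^2=\tfrac12\|[X_*,\Delta]\|_F^2+\|\tD\|_F^2 .
\]
Since $\|\tD\|_F^2\le3\cE(Y)$, the right side is at most $(2M+12K^2+3)\cE(Y)\le L\cE(Y)$. \qed

\subsection{Proof of Lemma \ref{rows}}
Let $d_i=\Delta e_i$. The diagonal of $\Delta$ is zero, so $d_i$ is orthogonal to $e_i$. Put
\[
a_i=\|X_*e_i\|\,\|d_i\|,\qquad b_i=\|X_*d_i\| .
\]
We first show that
\begin{equation}\label{weighted}
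\sum_ia_i^2\le20L^3\min\{\cE(Y),1\}.
\end{equation}
By Lemma \ref{basic}(a), $\sum_ia_i^2\le K^2$. If $\cE(Y)>1/(256K^2L)$, this is at most $256K^4L\min\{\cE(Y),1\}$, and (\ref{weighted}) follows from $L\ge15K^2$.

Suppose then that $\cE(Y)\le1/(256K^2L)$. Lemmas \ref{basic}(c) and \ref{onesided} give
\[
\sum_ib_i^2=\|X_*\Delta\|_F^2\le L\cE(Y)\le(16K)^{-2}.
\]
Let $\Delta_i=e_id_i^T+d_ie_i^T$. Each entry of $Y_*+\Delta_i$ is the corresponding entry of $Y_*$ or of $Y$, so $W_*+\Delta_i\in\cB$. Moreover
\[
\|X_*^{1/2}\Delta_iX_*^{1/2}\|_F^2\le4(e_i^TX_*e_i)(d_i^TX_*d_i)\le4a_ib_i\le\tfrac14 .
\]
So $Y_*+\Delta_i$ is feasible and Lemma \ref{onesided} applies to it. Orthogonality of $d_i$ and $e_i$ gives $\|X_*\Delta_i\|_F^2=a_i^2+b_i^2$. Using Lemma \ref{basic}(c), we obtain
\[
a_i^2\le L\,\cE(Y_*+\Delta_i)\le L\,\ell(\Delta_i)+4La_ib_i\le L\,\ell(\Delta_i)+\tfrac12a_i^2+8L^2b_i^2 .
\]
Since $\sum_i\Delta_i=2\Delta$, we have $\sum_i\ell(\Delta_i)\le2\cE(Y)$. Summing over $i$ gives $\sum_ia_i^2\le(4L+16L^3)\cE(Y)$, which proves (\ref{weighted}).

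Finally, $\Pi Y_*=s\Pi+\Pi W_*$. By Lemma \ref{basic}(a),
\[
\sqrt{\Pi_{ii}}=\|\Pi Y_*X_*e_i\|\le(s+p\lambda)\|X_*e_i\|\le2K\,\frac{\|X_*e_i\|}{\|X_*\|_2}.
\]
Thus $\Pi_{ii}\|X_*\|_2^2\|d_i\|^2\le4K^2a_i^2$. Summing over $i$ and using (\ref{weighted}) proves the lemma. \qed

\subsection{Proof of Lemma \ref{deloc}}
In both cases $P\succeq0$ is a Borel function of $S$, and replacing $S$ by $S_\theta$ replaces $P$ by $U_\theta PU_\theta^T$. Fix $i\ne j$, and let $a\ge b\ge0$ be the eigenvalues of the corresponding $2\times2$ principal block of $P$. Along the rotation in this plane we have $P_{jj}\le a$ and
\[
P_{ii}=a\sin^2(\theta-\theta_0)+b\cos^2(\theta-\theta_0)
\]
for some $\theta_0$. So $P_{ii}<\eta^2P_{jj}$ forces $|\sin(\theta-\theta_0)|<\eta$, which holds on a set of measure at most $2\pi\eta$. By Lemma \ref{circle} and a union bound over ordered pairs, the failure probability is at most $2\pi\eta(1+\rho)p^2\le\delta/3$. \qed

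\subsection{Proof of Theorem \ref{growth}}
Let $q=p(p-1)/2$, $M_0=400K^2(1+\rho)/p$ and $T=3qM_0/\delta$. By Lemma \ref{tail}, all $M_{ij}$ are at most $T$ with probability at least $1-\delta/3$. Integrating the tail bound gives
\[
\mathbb{E}\min\{M_{ij},T\}\le M_0\big(1+\log(3q/\delta)\big).
\]
Apply Markov's inequality to the sum of the truncated variables. With probability at least $1-2\delta/3$,
\[
L\le15K^2+\frac{6qM_0}{\delta}\Big(1+\log\frac{3q}{\delta}\Big)={\cal O}\Big(pK^2\,\frac{1+\rho}{\delta}\log\frac p\delta\Big).
\]
Since $\tr\Pi\ge1$, Lemma \ref{deloc} gives $\min_i\Pi_{ii}\ge\eta^2/p$ with probability at least $1-\delta/3$. On the intersection of these events, Lemma \ref{rows} gives (\ref{QG}) with the constant
\[
\frac{80pK^2L^3}{\eta^2}={\cal O}\Big(p^8K^8\Big(\frac{1+\rho}{\delta}\Big)^5\log^3\frac p\delta\Big).
\]
Substituting $K=2p^2R$ yields (\ref{Gamma}). We take $C_0$ large enough that also $\Gamma\ge K^3$. \qed

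\subsection{Proof of Lemma \ref{algs}}
(a) The matrix $Y_{k+1}$ minimizes the right side of (\ref{descent}) over $S+\cB$, and that function is $(1/\tau_k)$-strongly convex. So for all $Y'\in S+\cB$,
\begin{equation}\label{three}
f(Y_{k+1})\le f(Y_k)-\la X_k,Y'-Y_k\ra+\frac{\|Y'-Y_k\|_F^2-\|Y'-Y_{k+1}\|_F^2}{2\tau_k}.
\end{equation}
The choices $Y'=Y_k$ and $Y'=Y_*$ give, using convexity for the second,
\begin{align}
f(Y_k)-f(Y_{k+1})&\ge\|Y_{k+1}-Y_k\|_F^2/(2\tau_k),\label{dec}\\
\|Y_{k+1}-Y_*\|_F^2+2\tau_k\cE(Y_{k+1})&\le\|Y_k-Y_*\|_F^2 .\label{fejer}
\end{align}

\emph{Step sizes.} Suppose that $\tau\le1/(2\|X_k\|_F^2)$. The trial displacement $D$ has $\|D\|_F\le\tau\|X_k\|_F$, so $\|X_k^{1/2}DX_k^{1/2}\|_F\le1/2$. The trial point is therefore positive definite, and the last term of (\ref{breg}) is at most $\|X_k\|_2^2\|D\|_F^2\le\|D\|_F^2/(2\tau)$. So every such step is accepted.

Call iteration $k$ \emph{regular} if $\tau_k\ge c/(2\|X_k\|_F^2)$. Under the explicit rule all iterations are regular. Under the other rule, for $k\ge1$, the identity $X_{k-1}-X_k=X_{k-1}(Y_k-Y_{k-1})X_k$ gives
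\[
\tau_{k,0}\ge\frac{1}{\|X_{k-1}\|_2\|X_k\|_2}.
\]
So iteration $k$ is regular whenever $Y_k\preceq2Y_{k-1}$. If $Y_k\not\preceq2Y_{k-1}$, then the last term of (\ref{breg}) for the step from $Y_{k-1}$ to $Y_k$ exceeds $0.3$. By (\ref{descent}) and (\ref{dec}), that step decreased $f$ by more than $0.3$. Since $\cE(Y_0)\le K$, at most $1+4K$ iterations are not regular. Also, iteration $k$ is regular whenever $\cE(Y_{k-1})\le1/20$.

\emph{Initial phase.} Let iteration $k$ be regular with $\cE(Y_k)>1/20$, and put $G=G(Y_k)>1/20$. By Lemma \ref{basic}(b),
\[
\frac1{2\tau_k}\le\frac pc\,(G+2)^2\|X_*\|_2^2\le\frac pc\,(41G)^2\|X_*\|_2^2 .
\]
Take $Y'=Y_k+t(Y_*-Y_k)$ in (\ref{three}), with $t\in[0,1]$. By Lemma \ref{basic}(a),
\[
f(Y_k)-f(Y_{k+1})\ge tG-\frac{1681pK^2}{c}\,(tG)^2 .
\]
We may choose $tG=c/(3362pK^2)$, and the decrease is then at least $c/(6724pK^2)$. Hence $\cE(Y_{k_0-1})\le1/20$ for some $k_0={\cal O}(pK^3)$.

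\emph{Linear phase.} For $k\ge k_0$ the iteration is regular and $X_k\preceq2X_*$, so $\tau_k\ge c/(8p\|X_*\|_2^2)$. Substituting (\ref{QG}) in (\ref{fejer}) gives (\ref{contract}). Finally, $\|Y_{k_0}-Y_*\|_F\le2p\lambda$, and (\ref{fejer}) gives
\[
\cE(Y_{k+1})\le\frac{4p}{c}\|X_*\|_2^2\|Y_k-Y_*\|_F^2\le\frac{K^2}{cp\lambda^2}\|Y_k-Y_*\|_F^2 .
\]
The iteration count follows, since $\Gamma\ge K^3$.

\medskip
(b) Let $Y^0,\dots,Y^p$ be the iterates in one sweep and let $X^j=(Y^j)^{-1}$. Put $\omega_j=f(Y^{j-1})-f(Y^j)$ and $\omega=\sum_j\omega_j$. Write
\[
m=\min\{\cE(Y^p),1\},\qquad r=\|X_*\|_2\|Y^p-Y_*\|_F,
\]
and assume that $m>0$. We claim that
\begin{equation}\label{sweep}
\omega\ge\min\Big\{\frac1{20p},\ \frac{m^2}{576p^2r^2}\Big\}.
\end{equation}
Suppose that $\omega\le1/(20p)$. Lemma \ref{basic}(b) and (c), applied to the $j$th row subproblem, give
\[
\|X^{j-1}-X^j\|_F\le2\sqrt{3\omega_j}\,\|X^j\|_2 .
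\]
Since $\sum_j2\sqrt{3\omega_j}\le2\sqrt{3p\omega}<0.78$, we get $\|X^j\|_2\le2.2\|X^p\|_2$ for all $j$, and then
\[
\|X^j-X^p\|_F\le8\sqrt{p\omega}\,\|X^p\|_2 .
\]
Write $Y_*-Y^p=\sum_jD_j$, where $D_j$ contains the entries $(i,j)$ and $(j,i)$ with $i<j$. These entries of the iterate do not change after update $j$. Optimality of that update therefore gives $\la X^j,D_j\ra\le0$. With $G=G(Y^p)$, Lemma \ref{basic}(b) yields
\[
G\le\sum_j\la X^p-X^j,D_j\ra\le8p\sqrt\omega\,\|X^p\|_2\|Y^p-Y_*\|_F\le8p\sqrt\omega\,(G+2)\,r .
\]
Since $G/(G+2)\ge m/3$, this proves (\ref{sweep}).

We have $r^2\le\min\{K^2,\Gamma m\}$. So each sweep that ends with $\cE\ge1$ decreases $f$ by at least $1/(576p^2K^2)$, and there are at most $576p^2K^3$ of these. Every other sweep satisfies $\cE(Y^0)\ge(1+1/(576p^2\Gamma))\,\cE(Y^p)$. \qed

\subsection{Proof of Theorem \ref{main}}
By Theorem \ref{growth} and Lemma \ref{algs} with $K=2p^2$, it remains to bound the duality gap. Let $\cE(Y)\le1/20$, $X=Y^{-1}$ and $W=Y-S$. The gap equals $\lambda\|X\|_1-\la X,W\ra$, and $\lambda\|X_*\|_1=\la X_*,W_*\ra$. By Lemma \ref{basic}, the gap is therefore at most
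\[
\ell(\Delta)+2\lambda\|X-X_*\|_1\le\cE(Y)+4p\lambda\|X_*\|_2\sqrt{3\cE(Y)}\le8p^2\sqrt{\cE(Y)} .
\]
Apply Lemma \ref{algs} with $(\epsilon/(8p^2))^2$ in place of $\epsilon$. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $\mu_i$ be the eigenvalues of $Y_*^{1/2}XY_*^{1/2}$, and put $\zeta(X)=\lambda\|X\|_1-\la W_*,X\ra\ge0$. Then
\[
F(X)-F(X_*)=\zeta(X)+\sum_i\psi(\mu_i-1).
\]
At the starting point this equals $\sum_i\log(Y_*)_{ii}-\log\det Y_*\le p\log\kappa$. None of the methods increases $F$, and $\psi(\mu-1)\ge\mu/2-1$. So every iterate satisfies
\begin{equation}\label{level}
0\prec X\preceq BX_*,\qquad\zeta(X)\le B/2 .
\end{equation}
If $F(X)-F(X_*)\le1/10$, then $X\succeq X_*/2$. On the other hand, $\|X_0\|_2=1/y\le\|X_*\|_2/4$. So each method must travel at least $\|X_*\|_2/4$ in operator norm. Below we use the inequality $\|uv^T+vu^T\|_2\ge\|u\|\|v\|$.

(a) As in (\ref{dec}), each G-ISTA step decreases $F$ by at least $\|X_{j+1}-X_j\|_F^2/(2\tau_j)$. The total decrease is at most $B/2$. By Cauchy--Schwarz,
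\[
\|X_k-X_0\|_F^2\le B\sum_{j<k}\tau_j\le2kB/y^2 .
\]
Hence $k\ge\kappa_d^2/(32B)$.

(b) At the iterate $X$, QUIC starts from $D=0$ and makes symmetric coordinate updates that do not increase the model
\[
Q(D)=\la S-X^{-1},D\ra+\tfrac12z^2+\lambda\|X+D\|_1-\lambda\|X\|_1,\qquad z=\|X^{-1/2}DX^{-1/2}\|_F .
\]
It then moves to $X+\alpha D$ with $0<\alpha\le1$. Since $\lambda\|X+D\|_1\ge\la W_*,X+D\ra$, (\ref{level}) gives
\[
0\ge Q(D)\ge\la Y_*-X^{-1},D\ra+\tfrac12z^2-\zeta(X)\ge-\sqrt p\,Bz+\tfrac12z^2-\tfrac12B .
\]
So $z\le3\sqrt p\,B$, and every inner iterate has $\|Y_*^{1/2}DY_*^{1/2}\|_F\le3\sqrt p\,B^2$. A coordinate update adds $te_ie_i^T$ or $t(e_ie_j^T+e_je_i^T)$ to $D$. Comparing two consecutive inner iterates gives $|t|\,y\le6\sqrt p\,B^2$. The update has operator norm $|t|$, so at least $\kappa_d/(24\sqrt p\,B^2)$ updates are needed.

(c) One update has the form $X'-X=e_ia^T+ae_i^T$. By (\ref{level}), $\|Y_*^{1/2}(X'-X)Y_*^{1/2}\|_2\le B$, so $y\,a^TY_*a\le B^2$. Hence
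\[
\|X'-X\|_2\le2\|a\|\le2B\|X_*\|_2/\sqrt{\kappa_d},
\]
and at least $\sqrt{\kappa_d}/(8B)$ updates are needed. \qed

\section{Proofs from Section 4}

\subsection{Proof of Theorem \ref{exact}}
Conditioning on the weights, Theorem \ref{growth} shows that (\ref{QG}) holds with probability at least $1-\delta$. Put
\[
\gamma=\frac{\delta\nu\lambda}{p^2},\qquad x_0=\frac1{s+p\lambda},\qquad m=\frac{x_0^2\gamma}{\Gamma}.
\]
These numbers do not depend on the weights, and $x_0\le\|X_*\|_2\le2Kx_0$ by Lemma \ref{basic}(a). Call a pair $i<j$ \emph{separated} if
\[
|(W_*)_{ij}|\le\lambda_{ij}-\gamma\qquad\mbox{or}\qquad|(X_*)_{ij}|>m .
\]

\emph{All pairs are likely to be separated.} Fix $S$ and all weights except $u=\lambda_{ij}$. Denote the solution by $Y(u)=S+W(u)$ and its inverse by $X(u)$. Consider the values of $u$ for which (\ref{QG}) holds but the pair is not separated. They are of two kinds.

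For the first kind, $|W(u)_{ij}|<u$. Then $X(u)_{ij}=0$, so $Y(u)$ is also optimal for the weight $\lambda$. Thus $W(u)=W(\lambda)$, and $u$ lies between $|W(\lambda)_{ij}|$ and $|W(\lambda)_{ij}|+\gamma$.

For the second kind, $|W(u)_{ij}|=u$ and $|X(u)_{ij}|\le m$. Let $u'<u$ be two such values. The matrix $Y(u')$ is feasible for the weight $u$. By convexity and by (\ref{opt}) at $u'$,
\[
f(Y(u'))-f(Y(u))\le\la X(u'),Y(u)-Y(u')\ra\le2m(u-u').
\]
Inequality (\ref{QG}) at $u$ now gives $2x_0^2(u-u')^2\le2\Gamma m(u-u')$, that is, $u-u'\le\gamma$.

The values under consideration therefore lie in two intervals of length $\gamma$, which have probability at most $2\gamma/(\nu\lambda)=2\delta/p^2$. By a union bound, with probability at least $1-2\delta$, inequality (\ref{QG}) holds and all pairs are separated.

\emph{Separated pairs are identified.} By Lemma \ref{algs}(a), after ${\cal O}(p\Gamma\log(\Gamma/\nu))$ iterations we have $k\ge k_0$ and
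\[
\|Y_{k+1}-Y_*\|_F\le\|Y_k-Y_*\|_F\le r,\qquad\mbox{where}\quad r=\frac{c\gamma}{50pK^2\Gamma}.
\]
Suppose that $|(W_*)_{ij}|\le\lambda_{ij}-\gamma$. Then $(X_*)_{ij}=0$. Also $|(Y_{k+1}-S)_{ij}|<\lambda_{ij}$, so this entry was not clipped and $(Z_{k+1})_{ij}=0$.

Suppose instead that $(X_*)_{ij}>m$; the negative case is symmetric. Then $(W_*)_{ij}=\lambda_{ij}$, so $(Y_k-S)_{ij}\ge\lambda_{ij}-r$. We have $\|X_k-X_*\|_F\le2\|X_*\|_2^2\,r$ and $m\ge\|X_*\|_2^2\,\gamma/(4K^2\Gamma)$. The lower bound on $\tau_k$ gives
\[
\tau_k(X_k)_{ij}\ge\frac{c}{8p}\Big(\frac{\gamma}{4K^2\Gamma}-2r\Big)>r .
\]
Hence $(Y_k-S+\tau_kX_k)_{ij}>\lambda_{ij}$, which means that $(Z_{k+1})_{ij}>0$. On the diagonal, $(Z_{k+1})_{ii}=(X_k)_{ii}>0$. \qed

\end{document}
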